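\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_b}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bl}{\bm{l}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wal}{\mathrm{wal}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\lev}{lev}

\title{The Exact Logarithmic Factor in Worst-Case Kernel Approximation
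by Scrambled Digital Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{HH} proved that the Fourier features generated by a scrambled net with
$M$ points approximate a shift-invariant kernel on a compact subset of $\R^d$
with uniform error $O((\log M)^{2d}/M)$, whatever the scramble, provided the
spectral measure is a product satisfying a quantile growth condition. We show
that for digital nets, such as Sobol' and Faure nets, the best exponent under
this condition is $d+1$. Dimension, base and quality parameter are fixed
throughout. If the spectral marginals have log-concave densities, with
distribution functions $\Phi_j$, and the domain has interior points, then the
worst scramble of every digital net has error of exact order
$M^{-1}\log M\prod_j\Phi_j^{-1}(1-1/M)$. The exponent is thus $d+1$ for the
Cauchy kernel and $d/2+1$ for the Gaussian kernel. For the same kernels, and an
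input density that is bounded above and is bounded below on some ball, the
worst-case error of the integral operator has exact order $(\log M)/M$ in every
dimension. For nets that need not be digital we lower $2d$ to $(3d+1)/2$, which
we do not claim to be sharp. The key step is that every scramble of a digital
net integrates products of Lipschitz functions with error $O((\log M)/M)$.
\end{abstract}

\section{Introduction}

Random Fourier features \citep{RR} replace a shift-invariant kernel $K$ by an
average $K_M$ of $M$ kernels of rank one. With independent frequencies the error
has order $M^{-1/2}$. With randomized quasi-Monte Carlo (RQMC) points, and under
a condition on the spectral measure, it is at most $M^{-1}$ times a power of
$\log M$. In the known bounds this power grows with the dimension, so that it
dominates the guarantee at any realistic $M$.

The deterministic bound of \citet[Theorem 2.11]{HH} is $O((\log M)^{2d}/M)$. It
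holds for every outcome of the scrambling. Their estimate for the integral
operator and their feature count for kernel ridge regression (KRR) with these
kernels are derived from it. In this paper we ask how many of the $2d$
logarithms are necessary.

For digital nets we answer the question with matching upper and lower bounds.
The table gives the exact exponent $a$ in the worst-case error $(\log M)^a/M$.
The precise hypotheses are in Sections~\ref{sec:main} and~\ref{sec:op}.
\begin{center}
\begin{tabular}{lcc}
\hline
 & \citet{HH} & exact exponent\\
\hline
Uniform error, Cauchy kernel & $2d$ & $d+1$\\
Uniform error, Gaussian kernel & $2d$ & $d/2+1$\\
Integral operator, either kernel, inputs uniform on a cube & $2d$ & $1$\\
\hline
\end{tabular}
\end{center}

In the exponent $2d$, one $d$ comes from the variation of the integrand near the
boundary of the cube, and the other from the star discrepancy of the net. We
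show that a suitable scramble realizes the whole variation, but that only one of
the discrepancy logarithms can be realized. The reason is as follows. The error
of a digital net is a sum over its dual vectors, and the dual vectors of nearly
minimal weight must use essentially distinct Walsh functions in each of their
two longest coordinates. By Bessel's inequality, a product function can
correlate with the equivalent of only $O(\log M)$ of them. Conversely, one can
scramble any digital net so that about $\log M$ dual vectors all contribute with
the same sign.

\subsection{Background on Digital Nets and Scrambling}

General references are \citet{Nied} and \citet{DP}. Fix a base $b\ge2$. We
regard a coordinate $u=\sum_{l\ge1}u_lb^{-l}$ as its digit string, an element of
$\D=\{0,\dots,b-1\}^{\mathbb N}$, and a function on $[0,1]$ as a function on
$\D$. A \emph{cylinder of level $l$} is the set of strings with $l$ prescribed
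leading digits, which form its \emph{prefix}. A list $P$ of $M=b^m$ points of
$\D^s$ is a \emph{$(t,m,s)$-net}, where $0\le t\le m$, if every product of
cylinders of levels $l_1,\dots,l_s$ with $|\bl|:=\sum_jl_j\le m-t$ contains
exactly $b^{m-|\bl|}$ of its points.

Whenever we say ``digital'', $b$ is a prime power and the digits are identified
with the field $\F$, the digit $0$ being its zero. A net is \emph{digital} if it
is the list of values of a linear map $\F^m\to\D^s$. In a \emph{digital
$(t,s)$-sequence}, point number $n\ge0$ is a linear function of the digits of
$n$, and the first $b^m$ points form a $(t,m,s)$-net for each $m\ge t$. The
sequences of Sobol', Faure and Niederreiter are of this kind.

A \emph{scramble} of $\D$ applies to each digit a permutation that may depend on
the position of the digit and on the preceding digits. A scramble of $\D^s$
consists of one such map for each coordinate. Scrambles form a group and
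preserve the net property. Nested uniform scrambling \citep{Owen95} draws all
the permutations independently and uniformly. A scramble is \emph{affine} if in
each coordinate it has the form $u\mapsto Au+e$, with $A$ lower triangular and
with nonzero diagonal. Random linear scrambling with a digital shift
\citep{Mat} draws a uniformly distributed affine scramble.

\subsection{Literature Review}

Low-discrepancy frequencies were proposed by \citet{ASYM}. \citet{HSH} proved
the uniform bound $O((\log M)^{2d+1}/M)$ for Halton points. \citet{HH} obtained
the exponent $2d$ for nets, as well as a pointwise root mean square error
$O((\log M)^{d/2}/M)$ for scrambled Sobol' points, building on \citet{Liu}. We
know of no smaller exponent in the literature that is valid for all scrambles,
and of no lower bound that matches one. Features with unequal weights can
converge much faster \citep{DDR,BZM}. Our lower bounds concern scrambled digital
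nets and do not apply to them.

For a smooth integrand on $[0,1]^s$, the Koksma--Hlawka inequality gives the
error $O((\log M)^{s-1}/M)$ for nets and $O((\log M)^s/M)$ for sequences.
\citet{OP} asked whether such powers occur for a fixed integrand. They showed
nonconstructively that for a sequence no power below $(s-1)/2$ suffices for all
integrands of bounded variation. They also noted the lack of an explicit
integrand whose error along a digital sequence exceeds
$(\log M)^{1+\varepsilon}/M$ infinitely often. Theorem~\ref{thm:product} implies
that no integrand that is smooth on the closed cube has this property.

Several of our tools are classical. The multiresolution expansion of the error
follows \citet{Owen97}, and the duality theory is that of \citet{NP}. Clipping
the integrand near the boundary is used by \citet{Owen06}, who attributes it to
Sobol', and by \citet{HSH} and \citet{HH}. The prototype of our lower bound is
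the planar Hammersley set, whose mean discrepancy has order $(\log M)/M$
\citep{HZ}. The density in our construction is a Riesz product, a device brought
into discrepancy theory by \citet{Hal}. \citet{BF} relate such products to
planar nets.

\subsection{Organization}

Section~\ref{sec:main} states the upper and lower bounds for the uniform error.
Section~\ref{sec:op} treats the integral operator and the consequences for KRR.
Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:lemmas}
contains two lemmas on functions of one variable.

\section{Worst-Case Kernel Approximation with Scrambled Nets}\label{sec:main}

Let $K(\x,\x')=\int\cos((\x-\x')^\top\omega)\dd\mu(\omega)$ on
$\cX\subset\R^d$, where $\mu$ is a product of symmetric probability measures
with quantile functions $q_j=\Phi_j^{-1}$. A list $P$ of $M$ points in dimension
$s=d+1$ defines
\begin{equation}\label{eq:KM}
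K_M(\x,\x')=\frac1M\sum_{\bu\in P}\psi(\x,\bu)\psi(\x',\bu),\qquad
\psi(\x,\bu)=\sqrt2\cos\Bigl(\sum_{j=1}^dx_jq_j(u_j)+2\pi u_s\Bigr).
\end{equation}
So that this makes sense for every scramble, we give $q_j(0)$ and $q_j(1)$
arbitrary finite values. We write
$\|K_M-K\|_\infty=\sup_{\x,\x'\in\cX}|K_M(\x,\x')-K(\x,\x')|$. Our first
hypothesis is Condition~1 of \citet{HH}.

\begin{condition}\label{c1}
The set $\cX$ is compact, and each $q_j$ is differentiable on $(0,1)$ with
$q_j'(u)\le C_j/\min(u,1-u)$.
\end{condition}

For an individual kernel we obtain the exact order under a stronger hypothesis.

\begin{condition}\label{c2}
The set $\cX$ is compact, and each factor of $\mu$ has a log-concave density.
\end{condition}

Condition~\ref{c2} implies Condition~\ref{c1} (Lemma~\ref{lem:lc}). It holds for
the Gaussian kernel and for the Cauchy kernel $\prod_j(1+(x_j-x_j')^2)^{-1}$,
with any bandwidths.

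The positive constants $c,C,m_0$ below may depend on $b$, $t$, $s$, the kernel
and the domain. They never depend on $M$, on the net or sequence, or on the
scramble.

\subsection{Upper Bounds}

We consider three types of point sets with $M\ge3$ points in dimension $s\ge2$,
and attach a factor $\Lambda$ to each.
\begin{center}
\begin{tabular}{lll}
(D) & any scramble of a digital $(t,m,s)$-net, & $\Lambda=\log M$;\\
(S) & any scramble of the first $M$ points of a digital $(t,s)$-sequence,
    & $\Lambda=\log M\sqrt{\log\log M}$;\\
(N) & any $(t,m,s)$-net, & $\Lambda=(\log M)^{s/2}$.
\end{tabular}
\end{center}
The identity is a scramble, so unscrambled points are included. The basic
estimate does not involve kernels (see Appendices~\ref{app:product}
and~\ref{app:lower} for the proof).

\begin{theorem}\label{thm:product}
Let $P$ be of type \textup{(D)}, \textup{(S)} or \textup{(N)}. If
$f(\bu)=\prod_{j=1}^sg_j(u_j)$, where each $g_j:[0,1]\to\CC$ is $1$-Lipschitz
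and bounded by $1$, then
\[
\Bigl|\frac1M\sum_{\bu\in P}f(\bu)-\int f\Bigr|\le C\,\frac{\Lambda}{M}.
\]
For type \textup{(D)} this is sharp: every digital $(t,m,s)$-net with $m\ge m_0$
has a scramble for which the error on $\cos(u_1+\dots+u_s)$ is at least
$c(\log M)/M$.
\end{theorem}

\begin{remark}
The bound $O(\Lambda/M)$ extends to every $f\in C^\infty([0,1]^s)$. Indeed,
extend $f$ to a smooth function of compact support and write
$f(\bu)=\int\hat f(\xi)\prod_je^{i\xi_ju_j}\dd\xi$. The error is then at most
$C\Lambda M^{-1}\int|\hat f(\xi)|\prod_j(1+|\xi_j|)\dd\xi$. In particular, the
first $M$ Sobol' points integrate smooth functions with error
$O(M^{-1}\log M\sqrt{\log\log M})$ in every dimension.
\end{remark}

The integrands in \eqref{eq:KM} are sums of products, but their factors may
oscillate without end at the boundary. Applying the estimate at each scale gives
the following result (see Appendix~\ref{app:upper} for the proof).

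\begin{theorem}\label{thm:upper}
Let $P$ be of type \textup{(D)}, \textup{(S)} or \textup{(N)}, with $s=d+1$.
Under Condition~\ref{c1},
\[
\|K_M-K\|_\infty\le C\,\frac{\Lambda\,(\log M)^d}{M}.
\]
Under Condition~\ref{c2}, the factor $(\log M)^d$ may be replaced by
$\prod_{j=1}^d\Phi_j^{-1}(1-1/M)$.
\end{theorem}

\begin{remark}
Under Condition~\ref{c1} the exponent of $\log M$ is $d+1$ for scrambled digital
nets, and $(3d+1)/2$ for arbitrary nets. Both are smaller than $2d$ when
$d\ge2$. For a digital sequence, dropping the requirement that $M$ be a power of
$b$ costs at most a factor $\sqrt{\log\log M}$.
\end{remark}

\subsection{Lower Bounds}

Given a net $P$ and a scramble $\pi$, let $K_M^\pi$ be the approximation
\eqref{eq:KM} built from $\pi P$. The next theorem shows that no choice of
digital net improves on Theorem~\ref{thm:upper} (see Appendix~\ref{app:lower}
for the proof).

\begin{theorem}\label{thm:exact}
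Assume Condition~\ref{c2}, and suppose that $\cX$ contains a point with no zero
coordinate. For every digital $(t,m,d+1)$-net with $m\ge m_0$,
\[
c\,\frac{\log M}{M}\prod_{j=1}^d\Phi_j^{-1}\Bigl(1-\frac1M\Bigr)
\le\sup_\pi\|K_M^\pi-K\|_\infty\le
C\,\frac{\log M}{M}\prod_{j=1}^d\Phi_j^{-1}\Bigl(1-\frac1M\Bigr),
\]
where $\pi$ ranges over all scrambles. Under nested uniform scrambling, the
error exceeds the lower bound with positive probability.
\end{theorem}

\begin{remark}
For spectral marginals proportional to $e^{-|\omega|^p}$ with $p\ge1$, the exact
order is $(\log M)^{1+d/p}/M$. The Cauchy kernel is the case $p=1$, and the
Gaussian kernel is the case $p=2$. Hence $d+1$ is the best exponent for
scrambled digital nets under Condition~\ref{c1}, and the exponent $2d$ of
\citet{HH} is optimal exactly when $d=1$. For arbitrary nets and $d\ge2$ we
leave open where between $d+1$ and $(3d+1)/2$ the best exponent lies.
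\end{remark}

\begin{remark}
The phase $u_s$ is not responsible for this rate. If $d\ge2$ and $\cX$ has
interior points, the same proof with $s=d$ gives the same order for sine--cosine
features, for which $K_M(\x,\x')$ is the average of
$\cos(\sum_j(x_j-x'_j)q_j(u_j))$ over a scrambled digital $(t,m,d)$-net.
\end{remark}

The scrambles behind Theorem~\ref{thm:exact} are in general not affine, whereas
software often uses affine scrambles in base $2$. This restriction does not
lower the exponent under Condition~\ref{c1} (see Appendix~\ref{app:affine} for
the proof).

\begin{theorem}\label{thm:affine}
Let $b=2$, and let $\cX$ be compact and contain a point with no zero coordinate.
There is a kernel satisfying Condition~\ref{c1} such that every digital
$(t,m,d+1)$-net with $m\ge m_0$ has an affine scramble $\pi$ with
\[
\|K_M^\pi-K\|_\infty\ge c\,\frac{(\log M)^{d+1}}{M}.
\]
This event has positive probability under random linear scrambling with a
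digital shift.
\end{theorem}

\begin{remark}
These lower bounds limit what can be guaranteed with probability one. They do
not describe a typical scramble, whose error at a fixed pair $(\x,\x')$ is
controlled by the mean square bound of \citet[Theorem 2.9]{HH}.
\end{remark}

\section{Application to the Integral Operator and Kernel Ridge Regression}
\label{sec:op}

Let $P_\X$ be the input distribution on $\cX$, and let $L$ and $L_M$ be the
integral operators on $L^2(P_\X)$ with kernels $K$ and $K_M$. The inequality
$\|L_M-L\|\le\|K_M-K\|_\infty$ gives the bound $O((\log M)^{2d}/M)$ of
\citet[Proposition 2.14]{HH}. When $P_\X$ has a bounded density and
Condition~\ref{c2} holds, the boundary logarithms disappear as well (see
Appendix~\ref{app:op} for the proof). Here the constants may also depend on
$P_\X$.

\begin{theorem}\label{thm:op}
Assume Condition~\ref{c2}, and let $P_\X$ have a bounded density. For every
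point set of type \textup{(D)}, \textup{(S)} or \textup{(N)} with $s=d+1$,
\[
\|L_M-L\|\le C\,\Lambda/M .
\]
If in addition the density is bounded away from zero on some ball, then for
every digital $(t,m,d+1)$-net with $m\ge m_0$,
\[
c\,\frac{\log M}{M}\le\sup_\pi\|L_M^\pi-L\|\le C\,\frac{\log M}{M}.
\]
\end{theorem}

\begin{remark}
The KRR theorem of \citet[Theorem 3.2]{HH} assumes
$\|K_M-K\|_\infty\le C(\log M)^a/M$. It then uses of the order of
$n^{1/(2r+1)}(\log n)^a$ features for $n$ observations and source exponent $r$.
For scrambled digital nets, Theorem~\ref{thm:upper} verifies the assumption with
$a=d+1$ under Condition~\ref{c1}, and with $a=d/2+1$ for the Gaussian kernel. By
Theorem~\ref{thm:exact}, on a domain with interior points these are the least
values for which it holds almost surely under nested uniform scrambling. We do
not claim that KRR itself requires this many features.
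\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Proofs of the Results in Sections~\ref{sec:main} and~\ref{sec:op}}
\label{app:proofs}

We work with the unnormalized error
\[
R_P(f)=\sum_{\bu\in P}f(\bu)-|P|\int f ,
\]
and write $\bigotimes g_j$ for the function $\prod_jg_j(u_j)$. For $g$ on $\D$,
let $E_lg$ be its average over cylinders of level $l$. Put $\Delta_0=E_0$ and
$\Delta_l=E_l-E_{l-1}$. A scramble $\pi$ preserves the uniform measure and
permutes the cylinders of each level, so
\begin{equation}\label{eq:commute}
\Delta_l(g\circ\pi)=(\Delta_lg)\circ\pi .
\end{equation}

In the digital case, fix a nontrivial additive character $\chi$ of $\F$. For a
finitely supported string $k$, put $\langle k,u\rangle=\sum_lk_lu_l$ and
$\wal_k(u)=\chi(\langle k,u\rangle)$. The \emph{level} $\lev(k)$ is the position
of the last nonzero entry of $k$, with $\lev(0)=0$. The operator $\Delta_l$ is
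the orthogonal projection onto the span of the Walsh functions of level $l$. For
$\bk=(k_1,\dots,k_s)$, let $\lev(\bk)$ be the vector of levels of the strings
$k_j$.

The \emph{dual} $P^\perp$ of a digital net is the space of all $\bk$ such that
$\sum_j\langle k_j,u_j\rangle=0$ on $P$. The mean of $\bigotimes\wal_{k_j}$ over
$P$ is $1$ if $\bk\in P^\perp$ and $0$ otherwise. A $(t,m,s)$-net integrates
this function exactly when $|\lev(\bk)|\le m-t$. Hence
\begin{equation}\label{eq:dual}
|\lev(\bk)|>m-t\qquad\text{for all }\bk\in P^\perp\setminus\{0\}.
\end{equation}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:product}}
\label{app:product}

Call $g:\D\to\CC$ an \emph{atom} if it vanishes outside a cylinder, possibly all
of $\D$, and if, as a function of the digits that follow the prefix, it is
continuous and satisfies $\|\Delta_lg\|_\infty\le b^{-l}$ for all $l\ge0$. Atoms
are bounded by $2$. By \eqref{eq:commute}, an atom composed with a scramble is
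an atom. If a function $g$ on $[0,1]$ vanishes outside a $b$-adic interval $I$,
is bounded by $1$ and is $|I|^{-1}$-Lipschitz, then $g/b$ is an atom.

\begin{lemma}\label{lem:atoms}
Let $f=\bigotimes g_j$ be a product of $s\ge2$ atoms. The following bounds hold
with $C=C(b,s,t)$.
\begin{enumerate}
\item[\textup{(a)}] If $P_m$ is a digital $(t,m,s)$-net and $e_m\in\D^s$, then
$|R_{P_m+e_m}(f)|\le C(m+1)$.
\item[\textup{(b)}] If $P_t\subset\dots\subset P_m$, where $P_\nu$ is a digital
$(t,\nu,s)$-net, and $e_\nu\in\D^s$, then
\[
\sum_{\nu=t}^m|R_{P_\nu+e_\nu}(f)|\le C(m+1)\sqrt{\log(m+2)}.
\]
\item[\textup{(c)}] If $P$ is any $(t,m,s)$-net, then
$|R_P(f)|\le C(m+1)^{s/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout, $\nu$ ranges over $t,\dots,m$ in case (b), and $\nu=m$ in the other
cases.

\emph{Step 1: removing the cylinders.} Let $B$ be the product of the cylinders
of the atoms, and let $\rho$ be the sum of their levels. If $\nu<t+\rho$, a
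$(t,\nu,s)$-net has at most $b^t$ points in $B$, and $b^\nu|B|\le b^t$. Its
error is then $O(1)$, and these values of $\nu$ contribute $O(m+1)$ in total.

If $\nu\ge t+\rho$, keep the points in $B$ and delete their prefixes. This gives
a $(t,\nu-\rho,s)$-net, whose unnormalized error on the rescaled function equals
the original error. For $P_\nu+e_\nu$, the new net is a shift of the digital net
obtained in the same way from the points of $P_\nu$ with zero prefixes. These
digital nets are again nested. We may therefore assume $B=\D^s$.

\emph{Step 2: expansion.} Put $h_{j,l}=b^l\Delta_lg_j$, so that $|h_{j,l}|\le1$.
Let $c_{\nu,\bl}$ be the mean of $\bigotimes_jh_{j,l_j}$ over the net with
$b^\nu$ points. Then $|c_{\nu,\bl}|\le1$, and the net property gives
$c_{\nu,\bl}=0$ for $0<|\bl|\le\nu-t$. The error of this net is the absolutely
convergent series
\begin{equation}\label{eq:expand}
b^t\sum_{r\ge1}b^{-r}\sum_{|\bl|=\nu-t+r}c_{\nu,\bl}.
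\end{equation}
We fix $r$ and estimate the inner sums.

\emph{Step 3: digital nets.} We bound the sum of $|c_{\nu,\bl}|$ over $\nu$ and
over $|\bl|=\nu-t+r$. At the cost of a factor $s!$, we may assume
$l_1\ge l_2\ge\dots\ge l_s$. The vectors with $l_2<2r$ contribute at most
$(m+1)(2r)^{s-1}$.

For the others, expand $h_{j,l}=\sum_{\lev(k)=l}a_j(k)\wal_k$. By Parseval's
identity,
\begin{equation}\label{eq:bessel}
\sum_{\lev(k)=l}|a_j(k)|^2\le1\qquad\text{for all }j,l .
\end{equation}
Let $\mathcal K$ be the set of all $\bk$ such that $\bl=\lev(\bk)$ is
nonincreasing, $l_2\ge2r$, and, for some admissible $\nu$, both
$|\bl|=\nu-t+r$ and $\bk\in P_\nu^\perp$. Note that $\bk$ determines $\nu$.
Since $|a_j|\le1$, the remaining contribution is at most
\begin{equation}\label{eq:CS}
\sum_{\bk\in\mathcal K}|a_1(k_1)|\,|a_2(k_2)|
\le\Bigl(\sum_{\bk\in\mathcal K}|a_1(k_1)|^2\Bigr)^{1/2}
\Bigl(\sum_{\bk\in\mathcal K}|a_2(k_2)|^2\Bigr)^{1/2}.
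\end{equation}

We count how often a given $k_1$ or $k_2$ occurs. Let $\bk\ne\bk'$ be in
$\mathcal K$, with level vectors $\bl,\bl'$ and indices $\nu\le\nu'$. Suppose
that $k_j=k_j'$ for some $j\in\{1,2\}$. As the nets are nested, $\bk-\bk'$ is a
nonzero element of $P_\nu^\perp$, and its $j$th component vanishes. By
\eqref{eq:dual},
\[
|\bl|-r=\nu-t<\sum_{i\ne j}\max(l_i,l_i')\le|\bl|-l_j+s\|\bl-\bl'\|_\infty .
\]
Since $l_j\ge2r$, it follows that
\begin{equation}\label{eq:sep}
\|\bl-\bl'\|_\infty>l_j/(2s).
\end{equation}

If $k_1$ is given, the level vectors lie in $[0,l_1]^s$. By \eqref{eq:sep},
$k_1$ occurs at most $C$ times. If $k_2$ is given, then
$l_3,\dots,l_s\in[0,l_2]$. In case (a), $|\bl|$ is fixed, so $l_1$ lies in an
interval of length $sl_2$, and $k_2$ occurs at most $C$ times. In case (b) we
have $l_1\le m+r$, so $k_2$ occurs at most $C(m+r)/l_2$ times.

Now sum \eqref{eq:bessel} over the levels $1,\dots,m+r$. The right side of
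\eqref{eq:CS} is at most $C(m+r)$ in case (a), and at most
$C(m+r)\sqrt{\log(m+r+1)}$ in case (b). Summing over $r$ in \eqref{eq:expand}
proves (a) and (b).

\emph{Step 4: arbitrary nets.} Let $n=m-t$. If $r>n/s^2$, the inner sum in
\eqref{eq:expand} has at most $Cr^{s-1}$ terms. Otherwise, split
$\{|\bl|=n+r\}$ into at most $C$ blocks $\mathcal B$ of $\ell^\infty$-diameter
at most $n/s^2$. Choose a vector in a block $\mathcal B$. One of its entries,
say the first, is at least $n/s$. Therefore
\begin{equation}\label{eq:block}
\sum_{j\ge2}\max_{\bl\in\mathcal B}l_j\le n+r-\frac ns+(s-1)\frac n{s^2}\le n .
\end{equation}
Let $G_a=\sum_{\bl\in\mathcal B,\,l_1=a}\prod_{j\ge2}h_{j,l_j}(u_j)$. By
\eqref{eq:block}, the net integrates $|G_a|^2$ exactly. The summands of $G_a$
are orthogonal, and there are at most $(n+1)^{s-2}$ of them. By the
Cauchy--Schwarz inequality, the mean of $h_{1,a}(u_1)G_a$ over $P$ has modulus
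at most $(n+1)^{(s-2)/2}$. At most $n+1$ values of $a$ occur, so
$|\sum_{\bl\in\mathcal B}c_{m,\bl}|\le(n+1)^{s/2}$. Summing over the blocks and
over $r$ proves (c).
\end{proof}

We now allow singularities at the boundary. For $\rho\ge0$, let
$S_\rho=\{u:b^{-\rho-1}\le\min(u,1-u)\le b^{-\rho}\}$. For a bounded function
$g$ on $[0,1]$ that is locally Lipschitz on $(0,1)$, define
\[
N_m(g)=\sup|g|+\sum_{\rho=0}^{m-1}b^{-\rho}\,\|g'\|_{L^\infty(S_\rho)} .
\]

\begin{proposition}\label{prop:upper}
Let $P$ be of type \textup{(D)}, \textup{(S)} or \textup{(N)}, and let
$m=\lfloor\log_bM\rfloor$. Then
\[
\bigl|R_P\bigl(\textstyle\bigotimes g_j\bigr)\bigr|
\le C(b,s,t)\,\Lambda\prod_{j=1}^sN_m(g_j).
\]
\end{proposition}

\begin{proof}
We may assume $m>t$, since otherwise $M$ is bounded. First let the $g_j$ be
atoms. The scramble can be absorbed into them, so Lemma~\ref{lem:atoms} gives
the bound $C\Lambda$ for types (D) and (N). For type (S), let $P_\nu$ be the
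first $b^\nu$ points of the sequence. The base-$b$ expansion of $M$ splits the
first $M$ points into at most $b-1$ shifts of each of $P_t,\dots,P_m$, and fewer
than $b^t$ further points. Lemma~\ref{lem:atoms}(b) then gives the bound
$C\Lambda$.

For general $g$ and $\rho\ge1$, let $g^{(\rho)}(u)$ be the value of $g$ at the
point of $[b^{-\rho},1-b^{-\rho}]$ nearest to $u$. Then
\[
g^{(m)}=g^{(1)}+\sum_{\rho=1}^{m-1}\bigl(g^{(\rho+1)}-g^{(\rho)}\bigr).
\]
The function $g^{(1)}$ is bounded by $\sup|g|$ and is
$\|g'\|_{L^\infty(S_0)}$-Lipschitz. The term with index $\rho$ is a sum of two
functions, which vanish outside $[0,b^{-\rho}]$ and $[1-b^{-\rho},1]$
respectively. Each of them is $\|g'\|_{L^\infty(S_\rho)}$-Lipschitz and is
bounded by $b^{-\rho}\|g'\|_{L^\infty(S_\rho)}$. Hence $g^{(m)}$ is a linear
combination of atoms whose coefficients have absolute sum at most $2bN_m(g)$. By
multilinearity, the claimed bound holds for $\bigotimes g_j^{(m)}$.

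Finally, $\bigotimes g_j$ and $\bigotimes g_j^{(m)}$ differ only where some
coordinate lies in one of the two extreme cylinders of level $m$. This set
contains $O(1)$ points of $P$ and has measure $O(1/M)$. The replacement thus
changes $R_P$ by at most $C\prod_j\sup|g_j|$.
\end{proof}

If $g$ is $1$-Lipschitz and bounded by $1$, then $N_m(g)\le3$. This proves the
upper bound in Theorem~\ref{thm:product}.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
We have $K_M(\x,\x')-K(\x,\x')=R_P(\psi(\x,\cdot)\psi(\x',\cdot))/M$, and
\begin{equation}\label{eq:split}
\psi(\x,\bu)\psi(\x',\bu)=\re\prod_{j=1}^de^{i(x_j-x_j')q_j(u_j)}
+\re\Bigl(e^{4\pi iu_s}\prod_{j=1}^de^{i(x_j+x_j')q_j(u_j)}\Bigr).
\end{equation}
The factors $1$ and $e^{4\pi iu}$ in the last coordinate satisfy $N_m\le C$. The
other factors are $e^{ivq_j}$, with $v$ in a bounded set. Under
Condition~\ref{c1} we have $b^{-\rho}q_j'\le bC_j$ on $S_\rho$, so
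$N_m(e^{ivq_j})\le C(m+1)$. Under Condition~\ref{c2}, Lemma~\ref{lem:lc}(iii)
gives $N_m(e^{ivq_j})\le Cq_j(1-1/M)$ for $M\ge3$. Both claims now follow from
Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact} and of the Lower Bound in
Theorem~\ref{thm:product}}\label{app:lower}

It is convenient to index the permutations of a scramble $\tau$ of $\D$ by its
\emph{output}. Choose a permutation $\sigma_I$ of $\F$ for every cylinder $I$.
Define $y=\tau(w)$ recursively by $y_l=\sigma_I(w_l)$, where $I$ has prefix
$y_1,\dots,y_{l-1}$. We call the $\sigma_I$ with $I$ of level $l-1$ the
\emph{permutations at digit $l$}.

Let $g_I(y)$ be the mean of $g$ over the subcylinder of $I$ whose next digit is
$y$. For any $Z:\F\to\CC$, the substitution $y=\tau(w)$ gives
\begin{equation}\label{eq:onelevel}
\int g(\tau w)Z(w_l)\dd w
=b^{-l}\sum_{I\text{ of level }l-1}\ \sum_{z\in\F}g_I(\sigma_I(z))\,Z(z).
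\end{equation}
This depends only on the permutations at digit $l$. For bounded measurable
$g_1,\dots,g_s$ and scrambles $\tau_1,\dots,\tau_s$, put
\[
\gamma_j(l,a)=\int g_j(\tau_jw)\chi(aw_l)\dd w,\qquad
T(\bl)=\sum_{a\in\F\setminus\{0\}}\prod_{j=1}^s\gamma_j(l_j,a).
\]
Let $\mathcal L$ be the set of integers in $[m/(2s),m]$. Given
$Q_1,\dots,Q_s>0$ with product $Q$, consider the following hypotheses.
\begin{enumerate}
\item[(H1)] $\|\Delta_lg_j\|_1\le Q_jb^{-l}$ for all $j$ and all
$l\in\mathcal L$.
\item[(H2)] For each $\bl\in\mathcal L^s$, the permutations of $\tau_j$ at digit
$l_j$, for $j=1,\dots,s$, can be chosen so that
$\re T(\bl)\ge c_1Qb^{-|\bl|}$.
\item[(H3)] $\|\Delta_l\re(e^{i\theta}g_j)\|_1\ge c_0Q_jb^{-l}$ for all $j$, all
$l\in\mathcal L$ and all $\theta\in\R$.
\end{enumerate}

\begin{lemma}\label{lem:plant}
Assume \textup{(H1)} and \textup{(H2)}, and let $P$ be a digital $(t,m,s)$-net
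with $s\ge2$ and $m\ge m_0$. There is a random scramble $\pi$ such that
\[
\E\,\re R_{\pi P}\bigl(\textstyle\bigotimes g_j\bigr)\ge c\,m\,Q,
\]
and such that, for each $\bu\in P$, any $s-1$ coordinates of $\pi\bu$ are
independent and uniform. Here $c$ and $m_0$ depend only on $b,s,t,c_1$. If the
permutations in \textup{(H2)} can be taken of the form
$\sigma_I(z)=z+\alpha(I)$, with $\alpha$ an affine function of the prefix, then
$\pi$ is affine.
\end{lemma}

\begin{proof}
\emph{Step 1: a chain of dual vectors.} Let $\Gamma\ge t+2$ be an integer, to be
fixed below, and let $n=\lfloor m/(2s^2\Gamma)\rfloor$. For $1\le i\le n$, set
\[
\lambda_j^{(i)}=\lfloor m/(2s)\rfloor+i\Gamma\quad(j<s),\qquad
\lambda_s^{(i)}=m+1-\sum_{j<s}\lambda_j^{(i)}>m/2 .
\]
The first $\lambda_j^{(i)}$ digits of coordinate $j$, taken over all $j$, are
$m+1$ linear forms on $\F^m$. They are linearly dependent, so there is a nonzero
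$\bk^{(i)}\in P^\perp$ whose level vector $\bl^{(i)}$ satisfies
$l_j^{(i)}\le\lambda_j^{(i)}$ for all $j$. By \eqref{eq:dual},
\[
m-t<|\bl^{(i)}|\le m+1,\qquad
\lambda_j^{(i)}-t\le l_j^{(i)}\le\lambda_j^{(i)} .
\]
For large $m$ all these levels lie in $\mathcal L$. For $j<s$ they increase
strictly with $i$. For $j=s$ they decrease strictly, and
\begin{equation}\label{eq:gap}
l_s^{(i)}-l_s^{(i')}\ge(i'-i)\Gamma-t\qquad(i<i').
\end{equation}

\emph{Step 2: the scramble.} In coordinate $j$, and for each $i$, replace digit
number $l_j^{(i)}$ of $u_j$ by $\langle k_j^{(i)},u_j\rangle$. Keep the other
digits. This linear map $A$ is lower triangular with nonzero diagonal in each
coordinate, so it is an affine scramble. Since $\bk^{(i)}\in P^\perp$, it maps
$P$ into the subgroup
\[
W=\Bigl\{\bm w\in\D^s:\ \sum_{j=1}^sw_{j,\,l_j^{(i)}}=0
\text{ for }i=1,\dots,n\Bigr\}.
\]
Choose $\tau=(\tau_1,\dots,\tau_s)$ so that the inequality in (H2) holds for
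each of $\bl^{(1)},\dots,\bl^{(n)}$, and use identity permutations at all other
digits. These choices concern different digits, so by \eqref{eq:onelevel} they
do not interfere. Let $e$ be uniform on $W$, and put $\pi\bu=\tau(A\bu+e)$.

For each $\bu\in P$, the point $A\bu+e$ is uniform on $W$. The constraints
defining $W$ involve disjoint sets of digits, one digit from each coordinate.
Hence any $s-1$ coordinates are independent and uniform, and $\tau$ preserves
this property. Under the additional assumption of the lemma, $\tau^{-1}$ is
affine, and so is $\pi$.

\emph{Step 3: the expected error.} The uniform distribution on $W$ has density
$\prod_{i=1}^n\sum_{a\in\F}\chi\bigl(a\sum_jw_{j,\,l_j^{(i)}}\bigr)$. Expanding
the product gives
\[
\E\,R_{\pi P}\bigl(\textstyle\bigotimes g_j\bigr)
=\displaystyle b^m\sum_{\bm a\in\F^n\setminus\{0\}}\ \prod_{j=1}^s
\int g_j(\tau_jw)\,\chi\Bigl(\sum_{i=1}^na_iw_{l_j^{(i)}}\Bigr)\dd w .
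\]
The vectors $\bm a$ with exactly one nonzero entry contribute
$b^m\sum_iT(\bl^{(i)})$, whose real part is at least $c_1nQ/b$.

Suppose that the first and last nonzero entries of $\bm a$ are at positions $i$
and $i'=i+\delta$, with $\delta\ge1$. The character in coordinate $j$ has level
$l_j^{(i')}$ if $j<s$, and level $l_s^{(i)}$ if $j=s$. By \eqref{eq:gap}, these
levels sum to at least $m-2t+\delta\Gamma$. By \eqref{eq:commute}, a Walsh
coefficient of level $l$ of $g_j\circ\tau_j$ has modulus at most
$\|\Delta_lg_j\|_1$. By (H1), the contribution of $\bm a$ therefore has modulus
at most $Qb^{2t-\delta\Gamma}$. For each $\delta$ there are at most
$nb^{\delta+1}$ such vectors, so together they contribute at most
\[
nQ\,b^{2t+1}\sum_{\delta\ge1}b^{-\delta(\Gamma-1)}\le2nQ\,b^{2t+2-\Gamma}.
\]
Fix $\Gamma$ so that $2b^{2t+2-\Gamma}\le c_1/(2b)$. The expected real part is
then at least $c_1nQ/(2b)$, which is at least $cmQ$ for large $m$.
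\end{proof}

\begin{lemma}\label{lem:perm}
Hypothesis \textup{(H3)} implies \textup{(H2)} with $c_1=(c_0/(b\cdot b!))^s$.
\end{lemma}

\begin{proof}
Let $Z:\F\to\CC$ have mean zero, let $g=g_j$, and let $l\in\mathcal L$. We claim
that the permutations at digit $l$ can be chosen so that
\begin{equation}\label{eq:claim}
\re\int g(\tau w)Z(w_l)\dd w\ge\frac{c_0}{b\cdot b!}\,Q_jb^{-l}\max|Z| .
\end{equation}
Since $Z$ has mean zero, there are $z\ne z'$ such that $\zeta=Z(z)-Z(z')$
satisfies $|\zeta|\ge\max|Z|$. Fix a cylinder $I$ of level $l-1$, and consider
the function $\sigma\mapsto\re\sum_{z''}g_I(\sigma(z''))Z(z'')$ on the $b!$
permutations. It has mean zero, so its maximum is at least its oscillation
divided by $b!$. By exchanging the values of $\sigma$ at $z$ and $z'$, we see
that this oscillation is at least
\[
o_I=\max_{y,y'}\bigl|\re\bigl(\zeta\,(g_I(y)-g_I(y'))\bigr)\bigr| .
\]
Take a maximizer for each $I$. By \eqref{eq:onelevel}, the left side of
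\eqref{eq:claim} is at least $b^{-l}\sum_Io_I/b!$. Since
$\|\Delta_l\re(\zeta g)\|_1\le b^{1-l}\sum_Io_I$, the claim follows from (H3).

For $j<s$, apply \eqref{eq:claim} with $Z=\chi$. This gives
$|\gamma_j(l_j,1)|\ge c_0Q_jb^{-l_j}/(b\cdot b!)$. For $j=s$, apply it with
\[
Z(z)=\sum_{a\ne0}\chi(az)\prod_{j<s}\gamma_j(l_j,a).
\]
This function has mean zero, and $\max|Z|\ge\prod_{j<s}|\gamma_j(l_j,1)|$
because the right side is the modulus of one of its Fourier coefficients. The
left side of \eqref{eq:claim} is now $\re T(\bl)$, and (H2) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound is part of Theorem~\ref{thm:upper}. For the lower bound, let
$\x\in\cX$ have no zero coordinate. Put $g_j=e^{2ix_jq_j}$ for $j\le d$, and
$g_s(u)=e^{4\pi iu}$. By \eqref{eq:split},
\begin{equation}\label{eq:diag}
K_M^\pi(\x,\x)-K(\x,\x)
=M^{-1}\re R_{\pi P}\bigl(\textstyle\bigotimes g_j\bigr).
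\end{equation}
Note that $g_s=e^{4\pi iq}$ with $q(u)=u-1/2$, the quantile function of a
symmetric uniform density. By Lemma~\ref{lem:haar}(i), hypotheses (H1) and (H3)
hold with $Q_j=Cq_j(1-1/M)$ for $j\le d$ and with $Q_s$ constant. By
Lemmas~\ref{lem:perm} and~\ref{lem:plant}, the expectation of \eqref{eq:diag} is
at least $cM^{-1}\log M\prod_jq_j(1-1/M)$.

Almost surely, all points of $\pi P$ lie in the open cube. Some realization with
this property has an error at least as large as the expectation. In the open
cube, \eqref{eq:diag} is a continuous function of the points. Every scramble
that agrees with this realization on sufficiently many leading digits thus has
more than half its error. Such scrambles have positive probability under nested
uniform scrambling.
\end{proof}

The lower bound in Theorem~\ref{thm:product} follows in the same way, with
$g_j(u)=e^{iu}$ for all $j$. This function is a unimodular multiple of
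$e^{i(u-1/2)}$, and such a multiple affects neither (H1) nor (H3).

\subsection{Proof of Theorem~\ref{thm:affine}}\label{app:affine}

\begin{proof}
Let $b=2$, and let $r_l(u)=(-1)^{u_l}$, which equals
$\operatorname{sign}\sin(2^l\pi u)$ almost everywhere. If
$\sigma_I(z)=z+\alpha(I)$ with $\alpha$ affine, then
\[
\gamma_j(l,1)=\int g_j(y)\,(-1)^{y_l+\alpha(y_1,\dots,y_{l-1})}\dd y .
\]
So $\gamma_j(l,1)$ can be made equal to any Walsh coefficient of $g_j$ of level
$l$, with either sign. We construct a kernel for which these coefficients are
large. For a dyadic interval $I$ of length $2^{1-l}$ and $g\in C^2(I)$,
integration by parts gives
\begin{equation}\label{eq:parts}
\int_Ig\,r_l=-2^{-l-1}\int_Ig'+O\Bigl(2^{-2l}\int_I|g''|\Bigr).
\end{equation}

\emph{The kernel.} Let $\phi(u)=4\log(2u)$. The intervals
$B_n=[2^{-n/2},2^{-n/4}]$, for $n=4,8,16,\dots$, cover $(0,1/2]$. On $B_n$, put
\[
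q(u)=\phi(u)+\frac{(1-\cos(2^n\pi u))\cos\phi(u)}{2^n\pi u},
\]
and extend $q$ by $q(1-u)=-q(u)$. The second term and its derivative vanish at
the endpoints of $B_n$, so $q\in C^1(0,1)$. On $B_n$ we have
$2^nu\ge2^{n/2}\ge4$, and hence
\begin{equation}\label{eq:qprime}
\bigl|uq'(u)-4-\sin(2^n\pi u)\cos\phi(u)\bigr|\le\frac{10}{\pi}2^{-n/2}<1 .
\end{equation}
Thus $2\le uq'(u)\le6$ on $(0,1/2]$. Let $\x\in\cX$ have no zero coordinate. The
quantile functions $q_j=q/|2x_j|$ define a kernel that satisfies
Condition~\ref{c1}. In \eqref{eq:diag}, each $g_j$ with $j\le d$ is then
$g=e^{iq}$ or its conjugate. By \eqref{eq:haarup}, (H1) holds with $Q_j=Cm$ for
$j\le d$ and with $Q_s=C$.

\emph{A large Walsh coefficient.} Given $l\in\mathcal L$, let $n$ be the power
of two in $(l/4,l/2]$. On $B_n$ we have $g''=O(2^n/u)$ and, by
\eqref{eq:qprime},
\[
g'(u)=\frac{ie^{i\phi(u)}}u\bigl(4+\sin(2^n\pi u)\cos\phi(u)\bigr)
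+O(2^{-n/2}/u).
\]
Multiply by $r_n$ and integrate. The functions $r_n$ and $|\sin(2^n\pi u)|$ have
period $2^{1-n}$, with means $0$ and $2/\pi$, and $B_n$ is a union of periods.
Replacing these functions by their means costs
$O(2^{-n}\int_{B_n}u^{-2}\dd u)=O(2^{-n/2})$. Therefore
\[
\int_{B_n}g'r_n=\frac{2i}\pi\int_{B_n}e^{i\phi}\cos\phi\,\frac{\mathrm du}u+O(1)
=\frac{i\log2}{4\pi}\,n+O(1).
\]
Moreover, $2^{-l}\int_{B_n}|g''|=O(n2^{n-l})=O(1)$. So \eqref{eq:parts} gives
$|\int g\,\mathbf 1_{B_n}r_nr_l|\ge cm2^{-l}$ for large $m$.

The indicator of $[0,2^{-\rho}]$ is the average of the Walsh functions of level
at most $\rho$. Hence $\mathbf 1_{B_n}r_nr_l$ is a combination of Walsh
functions of level $l$, with coefficients of absolute sum at most $2$. It
follows that $g$ has a Walsh coefficient of level $l$ of modulus at least
$cm2^{-l}/2$. The same holds for its conjugate.

\emph{The last coordinate.} We have $r_2=\operatorname{sign}\sin4\pi u$ and
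$r_2r_3=\operatorname{sign}\cos4\pi u$. By \eqref{eq:parts},
\[
\int g_s\,r_2r_l=2^{-l}(4+o(1)),\qquad
\int g_s\,r_2r_3r_l=2^{-l}(-4i+o(1)).
\]
For any $\zeta\in\CC$, one of these two numbers, multiplied by $\zeta$ or by
$-\zeta$, has real part at least $2^{1-l}|\zeta|$. Taking
$\zeta=\prod_{j\le d}\gamma_j(l_j,1)$ shows that (H2) holds with affine
permutations.

By Lemma~\ref{lem:plant}, there is a random affine scramble for which
\eqref{eq:diag} has expectation at least $cm^{d+1}/M$. The continuity argument
in the proof of Theorem~\ref{thm:exact}, applied within the group of affine
scrambles, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:op}}\label{app:op}

\begin{proof}
Let $p_\X$ be the input density. The operator $L_M-L$ is self-adjoint, so it
suffices to estimate its quadratic form. For a real $\varphi\in L^2(P_\X)$, put
$F(\omega)=\int e^{i\x^\top\omega}\varphi(\x)\dd P_\X(\x)$, and write
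$\bm q(\bu)=(q_j(u_j))_{j\le d}$. Then
$\int\psi(\x,\bu)\varphi(\x)\dd P_\X(\x)
=\sqrt2\re\bigl(F(\bm q(\bu))e^{2\pi iu_s}\bigr)$. Squaring gives
\begin{equation}\label{eq:form}
M\langle\varphi,(L_M-L)\varphi\rangle
=R_P\bigl(|F(\bm q)|^2\bigr)+\re R_P\bigl(F(\bm q)^2e^{4\pi iu_s}\bigr).
\end{equation}

\emph{Upper bound.} Let $\|\varphi\|=1$, and let $H$ be $|F|^2$ or $F^2$. By
Plancherel's theorem, $\|H\|_{L^1(\R^d)}\le(2\pi)^d\|p_\X\|_\infty$. Also, $H$
is the Fourier transform of a measure supported in a cube $[-D,D]^d$ that
depends only on $\cX$. Choose a Schwartz function $G$ on $\R$ with
$\int G(a)e^{-iza}\dd a=1$ for $|z|\le D$. Then
\[
H(\omega)=\int_{\R^d}H(\bm a)\prod_{j=1}^dG(\omega_j-a_j)\dd\bm a .
\]
By Lemma~\ref{lem:lc}(iii), $N_m(G(q_j-a_j))\le C$ uniformly in $m$ and $a_j$.
Applying Proposition~\ref{prop:upper} under the integral bounds both terms of
\eqref{eq:form} by $C\Lambda$.

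\emph{Lower bound.} Choose a cube on which $p_\X\ge c$ and whose center $\x^0$
has no zero coordinate. Choose $\varphi$ so that
$\varphi(\x)p_\X(\x)=\prod_j\eta(x_j-x_j^0)$. Here $\eta\ge0$ is a nonzero,
smooth, even function whose support is so small that the product is supported in
the cube. Then $\varphi$ is bounded, and $F(\omega)=\prod_jF_j(\omega_j)$ with
$F_j(\omega)=e^{ix_j^0\omega}\hat\eta(\omega)$. The function $\hat\eta$ is real,
analytic and Schwartz, and $\hat\eta(0)>0$.

The functions $g_j=F_j(q_j)^2$ are $C^1$ on $(0,1)$ and have bounded variation.
Suppose that $\re(e^{i\theta}F_j^2)$ were constant on an interval. By
analyticity and decay it would vanish identically. Then
$\cos(\theta+2x_j^0\omega)$ would vanish for all $\omega$ near $0$, which is
impossible. So Lemma~\ref{lem:haar}(ii) applies to $g_1,\dots,g_d$. It also
applies to $g_s(u)=e^{4\pi iu}$.

Take the random scramble given by Lemmas~\ref{lem:perm} and~\ref{lem:plant}. The
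second term of \eqref{eq:form} has expectation at least $cm$. The first term has
expectation zero, because it involves only $s-1$ coordinates. Hence
$\|L_M^\pi-L\|\ge cm/M$ for some $\pi$.
\end{proof}

\section{Supplementary Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:lc}
Let $q$ be the quantile function of a symmetric log-concave density. Then
$q\in C^1(0,1)$, $q'>0$, $q(1-u)=-q(u)$, and the following hold.
\begin{enumerate}
\item[\textup{(i)}] $q'(u')\le q'(u)\le(u'/u)\,q'(u')$ for $0<u\le u'\le1/2$. In
particular, $q'(u)\le C/\min(u,1-u)$.
\item[\textup{(ii)}] The function $y\mapsto|q(e^{-y}/2)|$ is concave on
$[0,\infty)$ and vanishes at $0$.
\item[\textup{(iii)}] $N_m(e^{ivq})\le C(1+|v|)(1+q(1-b^{-m}))$ for $m\ge1$ and
$v\in\R$. For each Schwartz function $G$, we have
$\sup_{m,a}N_m(G(q-a))<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density $p$ is continuous and positive in the interior of its support, and
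it is nondecreasing on the negative half-line. So $q'=1/p(q)$ is continuous and
positive, and it is nonincreasing on $(0,1/2]$. The distribution function $\Phi$
of a log-concave density is log-concave \citep{Pre}. Hence
$uq'(u)=(\Phi/p)(q(u))$ is nondecreasing. This proves (i). It also proves (ii),
because the function there has derivative $uq'(u)$, where $u=e^{-y}/2$.

For (iii), the term $\rho=0$ of $N_m$ is controlled because $q'$ is bounded on
$S_0$. For $\rho\ge1$, let $S$ be $[b^{-\rho-1},b^{-\rho}]$ or its mirror image.
By (i), $q'$ varies on $S$ by a factor of at most $b$. So
$b^{-\rho}\sup_Sq'\le C|q(S)|$, where $|q(S)|$ is the length of the image of
$S$. Summing over $S$ gives the first bound.

For the second, (i) also gives $|q(S)|\le C$. Since
$|G'(\omega)|\le C/(1+\omega^2)$, it follows that
\[
b^{-\rho}\sup_S|G'(q-a)\,q'|
\le C\int_{q(S)}\frac{\mathrm d\omega}{1+(\omega-a)^2}.
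\]
The intervals $q(S)$ do not overlap, so these terms sum to at most $C\pi$.
\end{proof}

\begin{lemma}\label{lem:haar}
In each of the following cases, for all large $m$, the function $g_j=g$
satisfies the inequalities in \textup{(H1)} and \textup{(H3)}, with $C$ and
$c_0>0$ independent of $m$.
\begin{enumerate}
\item[\textup{(i)}] $g=e^{ivq}$, where $v\ne0$ and $q$ is as in
Lemma~\ref{lem:lc}. Here $Q_j=Cq(1-b^{-m})$.
\item[\textup{(ii)}] $g\in C^1(0,1)$ has bounded variation, and for no $\theta$
is $\re(e^{i\theta}g)$ constant on $[b^{-2},1-b^{-2}]$. Here $Q_j=C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ range over the $b$-adic intervals of length $b^{1-l}$. On $I$ we have
$|\Delta_lg|\le\osc_Ig$. Treating the two extreme intervals separately gives
\begin{equation}\label{eq:haarup}
\|\Delta_lg\|_1\le b^{1-l}\Bigl(4\sup|g|+\int_{b^{1-l}}^{1-b^{1-l}}|g'|\Bigr)
\end{equation}
for every bounded, locally Lipschitz $g$. This proves (H1) in both cases.

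Let $h=\re(e^{i\theta}g)$. The means of $h$ over two adjacent subintervals of
$I$ of length $b^{-l}$ differ by at least $b^{-l}\min_I|h'|$. Hence
$\int_I|\Delta_lh|\ge b^{-2l}\min_I|h'|$. If a compact interval $J\subset(0,1)$
is a union of intervals $I$, we obtain
\begin{equation}\label{eq:haarlow}
b^{l+1}\|\Delta_lh\|_1\ge\int_J|h'|-\sum_{I\subset J}|I|\osc_Ih' .
\end{equation}

In case (ii), take $J=[b^{-2},1-b^{-2}]$. The integral is a positive,
continuous, periodic function of $\theta$, so it is bounded below. The sum tends
to zero uniformly in $\theta$, because $g'$ is uniformly continuous on $J$.

In case (i), take $J=[b^{-\lfloor l/2\rfloor},1/b]$. For $l\ge4$ we have
$|q(1/b)|\le\kappa\,|q(b^{-\lfloor l/2\rfloor})|$, where
$\kappa=|q(1/b)/q(b^{-2})|<1$. Since $l\ge m/(2s)$, Lemma~\ref{lem:lc}(ii) then
gives $|q(J)|\ge c\,q(1-b^{-m})$ for large $m$. In particular, $|q(J)|$ is
bounded below. Therefore, uniformly in $\theta$,
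\[
\int_J|h'|=|v|\int_{q(J)}|\sin(\theta+v\omega)|\dd\omega\ge c\,|q(J)| .
\]
For $I\subset J$, Lemma~\ref{lem:lc}(i) gives
$\osc_Iq'\le b^{1-l/2}\min_Iq'$ and $\osc_Iq\le Cb^{-l/2}$. Since
$h'=-vq'\sin(\theta+vq)$, it follows that $\osc_Ih'\le Cb^{-l/2}\min_Iq'$. The
sum in \eqref{eq:haarlow} is thus at most $Cb^{-l/2}|q(J)|$, and (H3) holds for
large $m$.
\end{proof}

\end{document}
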